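# Placing Green Bridges Approximately, with Habitats Inducing Few Cycles in Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Green bridges let animals cross the roads that divide their habitats. In the standard model, one is given a graph with edge costs and a family of vertex sets, the habitats, and seeks a cheapest edge set in which every habitat induces a connected graph. This is easy if all habitats induce trees, and NP-hard on planar graphs if they induce cycles. We ask how much accuracy each independent cycle in a habitat costs.

For planar graphs with unit costs and habitats inducing cycles, we give a polynomial-time $3/2$-approximation. If habitats have cyclomatic number at most a constant $s\ge1$, we achieve the ratio $3(s+1)/(s+3)+\varepsilon$. Assuming the Unique Games Conjecture, these constants are optimal. Under the same assumption, we determine the optimal constant on planar graphs for every degree bound $\Delta\ge3$ and every fixed cost range $\{1,\dots,C\}$. The main tool is an algorithm for proper minor-closed graph classes. If the habitats link all vertices, it approximates the cost *above a minimum spanning tree* within a factor of $s+1$, up to a small additive error.

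## 1 Introduction

Roads and railways cut a landscape into patches, and a species living on several patches needs crossings, called *green bridges*, to move safely between them. Bridges are expensive, but one bridge can serve several species. In this paper, we study how close an efficient algorithm can get to the cheapest placement.

We use the model of Fluschnik and Kellerhals [7], in its optimization form. Vertices are patches and edges are possible bridges.

**Problem 1.** 1-Reach Green Bridges Placement with Costs (GBP)

**Input:** A simple graph $G=(V,E)$, costs $c\colon E\to\mathbb N$, and a family $\mathcal H$ of habitats $H\subseteq V$, each inducing a connected graph on at least two vertices.

**Task:** Find a set $F\subseteq E$ of minimum cost such that $(H,F\cap E(G[H]))$ is connected for every $H\in\mathcal H$.

Herkenrath, Fluschnik, Grothe, and Kellerhals [10] observed that GBP is trivial if all habitats induce trees. They proved it NP-hard for habitats inducing cycles, even on planar graphs of bounded degree with unit costs. Their experiments evaluate an approximation algorithm on planar graphs with costs from $\{1,\dots,8\}$.

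Trees have cyclomatic number zero and cycles have cyclomatic number one. This suggests the following question. *On planar graphs with bounded costs, how does the best approximation ratio depend on the cyclomatic number of the habitats?*

**Our contributions.** Suppose that all habitats have cyclomatic number at most $s$, that the costs lie in $\{1,\dots,C\}$, and that $G$ is planar with maximum degree at most $\Delta\in\{3,4,\dots,\infty\}$. Let $K:=C(\min\{\Delta,6\}-2)/2$.

Two ratios are easy to obtain. Every minimal cut of a habitat has at most $s+1$ edges, so standard LP rounding [11] gives the ratio $s+1$. The graph is sparse, so building essentially all bridges gives the ratio $K+1+\varepsilon$. We show that, under the Unique Games Conjecture (UGC), the approximation threshold is

$$\rho(s,K):=\frac{(s+1)(K+1)}{s+K+1}.$$

It is smaller than both easy ratios and combines them by the rule

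$$1-\frac1{\rho(s,K)}=\Big(1-\frac1{s+1}\Big)\Big(1-\frac1{K+1}\Big).$$

Table 1 lists its values.

**Table 1.** Thresholds on planar graphs, for fixed $s,C\in\mathbb N$. The four middle columns are for unit costs. For each entry $\rho$ and each $\varepsilon>0$, the ratio $\rho+\varepsilon$ is achievable in polynomial time and the ratio $\rho-\varepsilon$ is NP-hard. † The hardness assumes the UGC. ‡ Achievable without $\varepsilon$.

| Habitats | $\Delta=3$ | $\Delta=4$ | $\Delta=5$ | $6\le\Delta\le\infty$ | Costs up to $C$ |
|---|---|---|---|---|---|
| cycles † | $6/5$ | $4/3$ | $10/7$ | $3/2$ ‡ | $\rho(1,K)$ |
| cyclomatic number $\le s$ † | $\frac{3s+3}{2s+3}$ | $\frac{2s+2}{s+2}$ | $\frac{5s+5}{2s+5}$ | $\frac{3s+3}{s+3}$ | $\rho(s,K)$ |
| arbitrary | $3/2$ | $2$ | $5/2$ | $3$ | $K+1$ |

The lower bounds (Theorem 1) pack many copies of a vertex cover instance into one grid. The upper bounds for bounded $s$ (Theorem 3) follow from an approximation of the cost above a minimum spanning tree (Theorem 2), which allows arbitrary costs.

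That algorithm uses separators to cut the graph into small pieces. The pieces are not independent, since one habitat may run through many of them. We show that they become independent after buying one edge set, found by submodular minimization, whose cost we can control.

For habitats inducing cycles in planar graphs, a much simpler greedy rounding attains $\rho(1,2C)$ without any $\varepsilon$ (Theorem 4). For the cost range used in [10], this ratio is $17/9$.

**Further related work.** Taking one spanning tree per habitat is an $O(|\mathcal H|)$-approximation [7]. For cycles, its additive error is at most $|\mathcal H|$ times the largest cost [10]. In network design, the problem is known to admit logarithmic approximations [2, 3]. Hosoda et al. [12] study complete graphs with unit costs and treat habitats of bounded size through hitting sets. Later work on green bridges concerns the exact complexity of diameter [18] and 2-connectivity [6] requirements. For our setting, we know of no earlier constant ratio below the two easy ones.

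Our reduction takes its pair of binary trees from Construction 4 of [10]. The new part is the grid between the trees. Approximation by separators goes back to Lipton and Tarjan [14], and relaxations that are exact on small parts of a minor-free graph were used by Magen and Moharrami [15]. The edge set that we buy belongs to a principal partition of a graphic matroid (see [8]).

A proof of the UGC has been announced in a recent preprint [17]. We keep the conjecture as an explicit hypothesis.

## 2 Preliminaries

Let $\mathbb N=\{1,2,\dots\}$ and $x^+:=\max\{x,0\}$. For a vector $y$ and an index set $A$, let $y(A):=\sum_{e\in A}y_e$.

**Graph Theory.** The *cyclomatic number* $\nu(J)$ of a multigraph $J$ is its number of edges, minus its number of vertices, plus its number of components. For $A\subseteq E(J)$, let $\nu_J(A)$ be the cyclomatic number of $(V(J),A)$. The function $\nu_J$ is monotone and supermodular.

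When contracting edges or identifying vertices, we keep loops and parallel edges. For disjoint edge sets $X$ and $A$, we then have

$$\nu_{J/X}(A)=\nu_J(X\cup A)-\nu_J(X).\tag{1}$$

A graph is *$d$-sparse*, for $d\ge1$, if every subgraph on $n'$ vertices has at most $dn'$ edges. Planar graphs of maximum degree at most $\Delta\ge3$ are $\min\{\Delta,6\}/2$-sparse.

The following is Edmonds' matroid polytope theorem [5], applied to the dual of a graphic matroid.

**Fact 1.** *Let $X\subseteq E(J)$ have nonnegative costs $c$, and let $T$ be a cheapest maximal forest in $X$. If $z\in\mathbb R^X_{\ge0}$ satisfies $z(A)\le\nu_J(X)-\nu_J(X\setminus A)$ for all $A\subseteq X$, then $\sum_{e\in X}c(e)z_e\le c(X)-c(T)$.*

We also use that submodular functions can be minimized in polynomial time, and that linear programs with a polynomial-time separation oracle can be solved in polynomial time [9].

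**Basic Observations.** Let $n:=|V|$, $c_{\max}:=\max_e c(e)$, and $E_H:=E(G[H])$. The cyclomatic number of a habitat $H$ is $\nu(G[H])$. A *solution* is an edge set connecting every habitat as in Problem 1, and $\mathrm{OPT}$ is the minimum cost of a solution. A set $D\subseteq E$ is *removable* if $E\setminus D$ is a solution. Subsets of removable sets are removable.

An instance is *linked* if the hypergraph $(V,\mathcal H)$ is connected and $n\ge2$. After discarding vertices outside all habitats, every instance splits into independent linked instances on vertex-disjoint induced subgraphs. So it suffices to approximate linked instances. For these, let $\mathrm{MST}$ be the cost of a minimum spanning tree of $G$.

**Observation 1.** *In a linked instance, $(V,F)$ is connected for every solution $F$, so $\mathrm{OPT}\ge\mathrm{MST}\ge n-1$. If moreover $G$ is $d$-sparse, $c_{\max}\le C$, and $K=C(d-1)$, then*

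$$c(E)\le(K+1)\,\mathrm{MST}+Cd.$$

*Proof.* Each habitat lies in one component of $(V,F)$, which gives the first claim. At most $(d-1)(n-1)+d$ edges lie outside a minimum spanning tree. They cost at most $K(n-1)+Cd$. ∎

**Observation 2.** *For fixed $d$, $C$, and $\varepsilon>0$, GBP on $d$-sparse graphs with $c_{\max}\le C$ has a polynomial-time $(C(d-1)+1+\varepsilon)$-approximation.*

*Proof.* Consider a linked instance. If $n-1\ge Cd/\varepsilon$, return $E$ and apply Observation 1. Otherwise, try all edge sets. ∎

## 3 Lower Bounds

In this section we prove the hardness results of Table 1.

**Theorem 1.** *Let $\Delta\in\{3,4,5,6\}$, $C\in\mathbb N$, $K=C(\Delta-2)/2$, and $\varepsilon>0$. On planar graphs of maximum degree at most $\Delta$ with costs in $\{1,C\}$, it is NP-hard to approximate GBP within*

*(i) $\rho(s,K)-\varepsilon$, assuming the UGC, if all habitats have cyclomatic number at most $s$, for any fixed $s\ge1$; for $s=1$, even if all habitats induce cycles;*

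*(ii) $\rho(s-1,K)-\varepsilon$ if all habitats have cyclomatic number at most $s$, for any fixed $s\ge2$;*

*(iii) $K+1-\varepsilon$ if the habitats are arbitrary.*

We reduce from the following problem, with constant parameters $s\in\mathbb N$, $\alpha\in(0,1)$, and a sufficiently small $\eta>0$.

**Problem 2.** Gap Hypergraph Vertex Cover

**Input:** An $(s+1)$-uniform hypergraph $\mathcal Q$ with vertex set $\{1,\dots,N\}$.

**Task:** Distinguish the case that $\mathcal Q$ has a vertex cover of size at most $(\alpha+\eta)N$ from the case that every vertex cover has size at least $(1-\eta)N$.

Khot and Regev [13] proved that, assuming the UGC, this is NP-hard for $s\ge1$ and $\alpha=1/(s+1)$. Dinur, Guruswami, Khot, and Regev [4] proved it NP-hard for $s\ge2$ and $\alpha=1/s$. Both results hold for arbitrarily small $\eta$. The vertex weights in these papers are removed by the usual duplication of vertices (see [4]).

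**Construction.** The graph is a grid whose columns join two trees. Each edge between two columns lies on its own induced path from one tree to the other. These paths share the columns, which keeps the total cost of the column edges low.

**Construction 1.** Let $L\ge2$ be an integer and let $\mathcal Q$ be as in Problem 2, with $N\ge L$.

*Columns and trees.* Create the vertices $(i,j)$ for $0\le i\le L+2$ and $1\le j\le4N+1$. Column $j$ is the path $(0,j),(1,j),\dots,(L+2,j)$. Above the grid, add a plane binary tree $T_1$ whose leaves are the vertices of row $0$, in order. Below the grid, add such a tree $T_2$ for row $L+2$. Every inner vertex has two children, so each tree has $8N$ edges. All these edges have cost $1$.

*Rungs.* For $1\le i\le L$ and $1\le j\le4N$, add the following edges of cost $C$ at position $(i,j)$:

- the *straight rung* $\{(i,j),(i,j+1)\}$, if $\Delta\ge4$ or $i+j$ is even;
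- the *slanted rung* $\{(i,j),(i+1,j+1)\}$, if $\Delta=6$, or if $\Delta=5$ and $j$ is even.

*Routes.* The *route* of the straight rung at $(i,j)$ is the path

$$(0,j+1),\dots,(i,j+1),(i,j),\dots,(L+2,j).$$

The route of the slanted rung at $(i,j)$ is the path

$$(0,j),\dots,(i,j),(i+1,j+1),\dots,(L+2,j+1).$$

*Habitats.* Two rungs are in the same *group* if they are of the same kind and their positions agree in $i$ and in $j\bmod4$. There are $q:=2(\Delta-2)L$ groups, each with $N$ rungs. Number the rungs of each group from $1$ to $N$.

For every group and every hyperedge $Q\in\mathcal Q$, add one habitat. It consists of the vertices on the routes of the rungs with numbers in $Q$, and the vertices of the smallest subtrees of $T_1$ and $T_2$ containing the ends of these routes. ⋄

**Observation 3.** *The graph is planar and has maximum degree at most $\Delta$. Every habitat induces two disjoint trees joined by $s+1$ disjoint routes. Hence it has cyclomatic number $s$, and it induces a cycle if $s=1$.*

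*Proof.* The graph is a subgraph of a grid with one diagonal per cell, with a plane tree attached on each of two opposite sides. Every vertex meets at most $\Delta-2$ rungs, and no vertex of $T_1$ or $T_2$ meets a rung. This proves the first claim.

The route of the straight rung at $(i,j)$ uses the rows $\ge i$ of column $j$ and the rows $\le i$ of column $j+1$. The route of the slanted rung uses the rows $\le i$ of column $j$ and the rows $\ge i+1$ of column $j+1$. In both cases, exactly one rung joins the two parts. So every route is an induced path, and it meets the trees only in its ends.

Two routes of the same group are separated by at least two columns, so they are disjoint and no edge joins them. If $s=1$, the two subtrees are paths between the ends of the two routes. ∎

**Correctness.** Note that $Cq=4KL$, so all rungs together cost $4NLK$.

**Lemma 1.** *For the instance of Construction 1, the following holds.*

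*(i) If $\mathcal Q$ has a vertex cover of size at most $(\alpha+\eta)N$, then*
$$\mathrm{OPT}\le4NL\big(1+(\alpha+\eta)K+7/L\big).$$

*(ii) If every vertex cover of $\mathcal Q$ has size at least $(1-\eta)N$, then*
$$\mathrm{OPT}\ge4NL\big(1+K-1/L-2\eta(L+2+C)\big).$$

*Proof.* (i) Take all column and tree edges. Since $2\le L\le N$, they cost

$$(4N+1)(L+2)+16N\le4NL(1+7/L).$$

In each group, also take the rungs whose numbers are in the vertex cover. These cost at most $4NL(\alpha+\eta)K$ in total. In every habitat, the column edges join each route vertex to one of the two subtrees. At least one route is taken completely, and it joins the subtrees. So this is a solution.

(ii) Let $F$ be a solution, and call a route *broken* if one of its edges is not in $F$. By Observation 3, every habitat contains an unbroken route. Hence, in each group, the numbers of the rungs with unbroken routes form a vertex cover of $\mathcal Q$. So at most $q\eta N\le8L\eta N$ routes are broken. Each route costs at most $L+2+C$.

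All rungs lie on routes. For each $j\le4N$, there is a straight rung at $(L-1,j)$ or at $(L,j)$, and its route contains the first $L-1$ edges of column $j+1$. The edges lying on routes thus cost at least $4NLK+4N(L-1)$. Those missing from $F$ lie on broken routes, so

$$c(F)\ge4NLK+4N(L-1)-8L\eta N(L+2+C).\qquad∎$$

*Proof of Theorem 1.* Choose first the constant $L$ large and then the constant $\eta$ small. The quotient of the two bounds in Lemma 1 then comes arbitrarily close to $(1+K)/(1+\alpha K)$. Construction 1 takes polynomial time, and inputs with $N<L$ can be decided directly.

For $\alpha=1/(s+1)$, the limit is $\rho(s,K)$, which proves (i). For $\alpha=1/s$, it is $\rho(s-1,K)$, which proves (ii). Since $\rho(s-1,K)\to K+1$ as $s\to\infty$, (iii) follows from (ii). ∎

*Remark.* If we drop the degree bound, we can replace $T_1$ and $T_2$ by stars, and Lemma 1 remains valid. Every habitat then has at most $(s+1)(L+4)+2$ vertices. So on planar graphs, the hardness already holds for habitats of constant size, depending on $s$, $C$, and $\varepsilon$.

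## 4 Upper Bounds

We first treat habitats of bounded cyclomatic number, and then give the simpler algorithm for cycles.

### 4.1 The general case for bounded cyclomatic number

In a linked instance, every solution costs at least $\mathrm{MST}$. We show that the factor $s+1$ has to be paid only on the rest.

**Theorem 2.** *Fix a proper minor-closed graph class $\mathcal G$, an integer $s\ge1$, and $\eta>0$. Given a linked instance with $G\in\mathcal G$ whose habitats have cyclomatic number at most $s$, one can compute in polynomial time a solution $F$ with*

$$c(F)-\mathrm{MST}\le(s+1)(\mathrm{OPT}-\mathrm{MST})+s\eta n\,c_{\max}.$$

**Pieces.** We use the separator theorems of Lipton and Tarjan [14] and of Alon, Seymour, and Thomas [1] in the following form. There is a constant $\beta$, depending only on $\mathcal G$, such that for every $t\in\mathbb N$ one can find in polynomial time at most $\beta n/\sqrt t$ vertices whose deletion leaves components with at most $t$ vertices. Graphs in $\mathcal G$ have linearly many edges, so we may also assume $|E|\le\beta n$.

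Let $t:=\lceil(3\beta/\eta)^2\rceil$. Let $Z$ consist of such a separator and all vertices of degree greater than $\sqrt t$. Then $|Z|\le3\beta n/\sqrt t\le\eta n$.

For each component of $G-Z$, the edges with an end in that component form a *piece*. Each edge with both ends in $Z$ forms a piece by itself. The pieces partition $E$, and each has at most $t^{3/2}$ edges.

**Definition 1.** The *pinched graph* $G'$ is the multigraph obtained from $G$ by identifying all vertices of $Z$. Its edge set is again $E$. We write $\nu':=\nu_{G'}$.

**Observation 4.** *For every $X\subseteq E$, the edges of each cycle of $G'/X$ lie in one piece.*

*Proof.* A cycle of $G'$ visits the identified vertex at most once, and edges meeting at any other vertex belong to the same piece. So each cycle of $G'$ lies in one piece. Every cycle of $G'/X$ extends to a cycle of $G'$ by edges of $X$. ∎

**The relaxation.** The variable $y_e$ expresses that $e$ is *not* built. We also have a variable $\lambda_{P,D}\ge0$ for every piece $P$ and every removable set $D\subseteq P$. Pieces have constant size, so these sets can be listed in polynomial time. We minimize $\sum_{e\in E}c(e)(1-y_e)$ subject to

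$$\sum_D\lambda_{P,D}=1,\qquad y_e=\sum_{D\ni e}\lambda_{P,D}\qquad\text{for all pieces }P\text{ and all }e\in P,\tag{2}$$

$$y(A)\le\nu_G(E_H)-\nu_G(E_H\setminus A)\qquad\text{for all }H\in\mathcal H\text{ and all }A\subseteq E_H.\tag{3}$$

To see that this is a relaxation, let $y$ be the incidence vector of a removable set $D^*$. Setting $\lambda_{P,D^*\cap P}=1$ satisfies (2). Deleting $D^*\cap A$ keeps $G[H]$ connected and so lowers its cyclomatic number by exactly $|D^*\cap A|$. As $\nu_G$ is monotone, (3) follows. Hence the optimal value is at most $\mathrm{OPT}$.

The right-hand side of (3) is submodular in $A$. We can therefore separate these constraints, and solve the program, in polynomial time.

**The algorithm.**

1. Compute an optimal solution $(y,\lambda)$ of the relaxation.
2. Compute an inclusion-wise maximal set $X\subseteq E$ among the maximizers of
$$g(X):=s\,\nu'(X)-(s+1)\,y(X).$$
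3. For every piece $P$, choose a removable set $D_P\subseteq P\setminus X$ of maximum cost.
4. Return $F:=E\setminus\bigcup_PD_P$.

The function $-g$ is submodular. So Step 2 takes polynomial time: find a maximizer, and repeatedly test whether some maximizer contains it together with one more edge. The other steps take polynomial time as well.

Comparing $g(X)$ with $g(X\setminus A)$ and with $g(X\cup A)$ gives

$$(s+1)\,y(A)\le s\big(\nu'(X)-\nu'(X\setminus A)\big)\qquad\text{for all }A\subseteq X,\tag{4}$$

$$(s+1)\,y(A)>s\big(\nu'(X\cup A)-\nu'(X)\big)\qquad\text{for all nonempty }A\subseteq E\setminus X.\tag{5}$$

Each set $D_P$ is removable on its own. We must show that they can all be removed together. The reason is that, once $X$ is contracted, neither the pinching nor the edges of $X$ outside a habitat create a new cycle in that habitat.

**Lemma 2.** *The set $F$ is a solution.*

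*Proof.* Let $H\in\mathcal H$ and $A:=E_H\setminus X$. Since $X\subseteq F$, we may assume $A\ne\emptyset$. We compare two multigraphs with edge set $A$:

- $J:=G[H]/(X\cap E_H)$;
- the subgraph $J'$ of $G'/X$ formed by the edges of $A$ and their ends.

The vertices of $J$ are the components of $(H,X\cap E_H)$, and each of them is mapped into one component of $(V(G'),X)$. The graph $J$ is connected and has an edge, so it has no isolated vertex. Thus $J'$ arises from $J$ by identifying vertices. In particular, $J'$ is connected and

$$\nu(J')-\nu(J)=|V(J)|-|V(J')|\ge0.\tag{6}$$

By (1), we have $\nu(J)=\nu_G(E_H)-\nu_G(E_H\setminus A)\le s$ and $\nu(J')=\nu'(X\cup A)-\nu'(X)$. Using (5), then (3), and then $\nu(J)\le s$, we get

$$s\,\nu(J')<(s+1)\,y(A)\le(s+1)\,\nu(J)\le s\,(\nu(J)+1).$$

Cyclomatic numbers are integers, so $\nu(J')\le\nu(J)$. By (6), no two vertices are identified, and $J$ and $J'$ are the same multigraph. By Observation 4, every cycle of $J$ lies in one piece.

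Suppose that $F$ does not connect $H$. The set $\bigcup_PD_P$ is disjoint from $X$, so deleting it disconnects $J$. It therefore contains a minimal edge cut $B$ of $J$. Both sides of a minimal cut are connected, so any two edges of $B$ lie on a common cycle of $J$. Hence $B$ lies in one piece $P$, and $B\subseteq D_P$. Then deleting $D_P$ alone disconnects $J$, and thus $G[H]$. This contradicts the removability of $D_P$. ∎

**Lemma 3.** *We have $c(F)+s\,\mathrm{MST}\le(s+1)\,\mathrm{OPT}+s|Z|c_{\max}$.*

*Proof.* Let $T$ be a cheapest maximal forest of $(V(G'),X)$. By (4), Fact 1 applies in $G'$ to the vector $\frac{s+1}{s}y$ restricted to $X$. It yields $(s+1)\sum_{e\in X}c(e)y_e\le s(c(X)-c(T))$, that is,

$$c(X)+s\,c(T)\le(s+1)\sum_{e\in X}c(e)(1-y_e).\tag{7}$$

Let $P$ be a piece. For every removable $D\subseteq P$, the set $D\setminus X$ is a candidate in Step 3. By (2),

$$c(D_P)\ge\sum_D\lambda_{P,D}\,c(D\setminus X)=\sum_{e\in P\setminus X}c(e)y_e.$$

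Summing over all pieces gives

$$c(F\setminus X)\le\sum_{e\in E\setminus X}c(e)(1-y_e).\tag{8}$$

Let $F_0:=T\cup(F\setminus X)$. Adding $s+1$ times (8) to (7), we obtain

$$c(F)+s\,c(F_0)\le(s+1)\,\mathrm{OPT}.$$

By Lemma 2 and Observation 1, the set $F$ connects $G$, and hence $G'$. Replacing $X$ by $T$ preserves connectivity in $G'$, so $F_0$ connects $G'$. Thus either $(V,F_0)$ is connected, or each of its components meets $Z$. In both cases, adding at most $|Z|$ edges of $G$ makes it connected. So $\mathrm{MST}\le c(F_0)+|Z|c_{\max}$, and the claim follows. ∎

*Proof of Theorem 2.* The algorithm runs in polynomial time and returns a solution by Lemma 2. The cost bound follows from Lemma 3 and $|Z|\le\eta n$. ∎

In a sparse graph with bounded costs, a minimum spanning tree accounts for a fixed share of every solution. This turns Theorem 2 into a ratio.

**Theorem 3.** *Fix a proper minor-closed class $\mathcal G$, numbers $s,C\in\mathbb N$, $d\ge1$, and $\varepsilon>0$, and let $K=C(d-1)$. On $d$-sparse graphs from $\mathcal G$, with costs in $\{1,\dots,C\}$ and habitats of cyclomatic number at most $s$, GBP has a polynomial-time $(\rho(s,K)+\varepsilon)$-approximation.*

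*Proof.* Consider a linked instance and let $\eta:=\varepsilon/(4sC)$. If $n<d/\eta$, try all edge sets. Otherwise, let $F$ be the solution from Theorem 2. Observation 1 gives $\mathrm{MST}\ge c(F)/(K+1)-Cd$ and $n\le2\,\mathrm{OPT}$. With $d\le\eta n$, we get

$$\frac{s+K+1}{K+1}\,c(F)\le(s+1)\,\mathrm{OPT}+sC(\eta n+d)\le(s+1+\varepsilon)\,\mathrm{OPT}.$$

Hence $c(F)\le(\rho(s,K)+\varepsilon)\,\mathrm{OPT}$. ∎

For planar graphs and $d=\min\{\Delta,6\}/2$, Theorem 3 and Observation 2 match the lower bounds of Theorem 1(i) and (iii).

### 4.2 Greedy rounding for cycles

If every habitat induces a cycle, then a set is removable exactly if it contains at most one edge of each habitat. This is the hypergraph matching formulation of Herkenrath et al. [10]. Written in terms of the building cost, its linear relaxation is

$$\min\sum_{e\in E}c(e)(1-y_e)\quad\text{s.t.}\quad y(E_H)\le1\ \text{ for all }H\in\mathcal H,\qquad y\in[0,1]^E.\tag{9}$$

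*Greedy rounding* solves (9) and scans the edges in order of non-increasing $y_e$. Starting with $D=\emptyset$, it adds an edge to $D$ whenever $D$ stays removable. It returns $F:=E\setminus D$.

The analysis needs no separators. Recall that a graph has *arboricity* at most $a$ if its edges can be partitioned into $a$ forests.

**Theorem 4.** *Let $G$ have arboricity at most $a$, where $a\ge3$. Let the costs lie in $\{1,\dots,C\}$, let every habitat induce a cycle, and let $K=C(a-1)$. Then greedy rounding returns a solution of cost at most $\rho(1,K)$ times the optimal value of (9).*

*Proof.* Let $\tau:=K/(2K+2)$, so that $1-\tau=1/\rho(1,K)$. Since $K\ge2$, we have $1/3\le\tau<1/2$. We must show that

$$\sum_{e\in E}c(e)(1-y_e)-(1-\tau)c(F)=\sum_{e\in D}c(e)(1-y_e)+\sum_{e\in F}c(e)(\tau-y_e)$$

is nonnegative. As all costs lie between $1$ and $C$, it suffices to prove

$$C\sum_{e\in F}(y_e-\tau)^+\le\sum_{e\in D}(1-y_e)+\sum_{e\in F}(\tau-y_e)^+.\tag{10}$$

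Every edge $e\in F$ was rejected because some habitat contains both $e$ and an edge $f\in D$ with $y_f\ge y_e$. In particular, $y_e\le1/2$. For $t\in(\tau,1/2)$, define

$$B_t:=\{e\in F:y_e>t\},\qquad D_t:=\{e\in D:t<y_e<1-t\},\qquad S_t:=\{e\in E:y_e<1-2t\}.$$

These sets are pairwise disjoint because $t>1/3$.

Let $e\in B_t$, with its habitat and the edge $f$ as above. The constraint of that habitat shows that $f\in D_t$ and that all other edges of the cycle lie in $S_t$. So the ends of $e$ are joined by a path in $D_t\cup S_t$. Consequently, every forest in $B_t\cup D_t\cup S_t$ has at most $|D_t\cup S_t|$ edges. The arboricity bound gives $|B_t|\le(a-1)|D_t\cup S_t|$.

Let $\mu_e$ be the measure of the set of $t\in(\tau,1/2)$ with $e\in D_t\cup S_t$. Then

$$C\sum_{e\in F}(y_e-\tau)^+=C\int_\tau^{1/2}|B_t|\,dt\le K\sum_{e\in E}\mu_e.$$

It remains to bound $K\mu_e$ by the term of $e$ on the right-hand side of (10).

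*Case 1: $y_e\le1/3$.* Then $e$ lies in no $D_t$, and it lies in $S_t$ exactly for $t<(1-y_e)/2$. Using $K(1/2-\tau)=\tau$ and $K\ge2$, we get

$$K\mu_e=(\tau-Ky_e/2)^+\le(\tau-y_e)^+\le1-y_e.$$

This covers both $e\in F$ and $e\in D$.

*Case 2: $y_e>1/3$.* Then $e$ lies in no $S_t$, so $\mu_e=0$ if $e\in F$. If $e\in D$, let $u:=\min\{y_e,1-y_e\}\le1/2$. Since $(K-1)u\le(K-1)/2\le K\tau$, we get

$$K\mu_e=K(u-\tau)^+\le u\le1-y_e.$$

This proves (10). ∎

Planar graphs have arboricity at most three [16], which gives the following.

**Corollary 1.** *On planar graphs with costs in $\{1,\dots,C\}$ and habitats inducing cycles, greedy rounding is a $\big(2-\frac1{C+1}\big)$-approximation. For unit costs, the ratio is $3/2$.*

## 5 Conclusion

Assuming the UGC, we determined the approximation threshold of GBP on planar graphs as a function of the cyclomatic number of the habitats, the maximum degree, and the cost range. With unit costs and no degree bound, it is $1$ for trees, $3/2$ for cycles, and $9/5$ for cyclomatic number two, and it tends to $3$. For arbitrary habitats, the threshold $3$ needs only $\mathrm P\ne\mathrm{NP}$.

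Two theoretical questions remain. First, can one find a solution of cost at most $(s+1)\,\mathrm{OPT}-s\,\mathrm{MST}$ in polynomial time for linked instances on *all* graphs? Our proof needs separators and loses an additive term. Second, the cycles in our lower bound grow longer as $\varepsilon$ shrinks. What is the threshold on planar graphs for cycles of one fixed length?

We have not run experiments. The running time of our general algorithm is exponential in a power of $1/\varepsilon$. Greedy rounding needs only one small linear program, and it would be worth comparing with the solvers of [10].

## References

[1] N. Alon, P. Seymour, and R. Thomas. A separator theorem for graphs with an excluded minor and its applications. In *Proc. STOC*, 1990.

[2] D. Angluin, J. Aspnes, and L. Reyzin. Network construction with subgraph connectivity constraints. *J. Comb. Optim.* 29(2), 2015.

[3] G. Chockler, R. Melamed, Y. Tock, and R. Vitenberg. Constructing scalable overlays for pub-sub with many topics. In *Proc. PODC*, 2007.

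[4] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34(5), 2005. arXiv:cs/0304026.

[5] J. Edmonds. Matroids and the greedy algorithm. *Math. Program.* 1, 1971.

[6] G. Ellmies and T. Fluschnik. Placing green bridges optimally for robust habitat reconnection. arXiv:2602.19834, 2026.

[7] T. Fluschnik and L. Kellerhals. Placing green bridges optimally, with a multivariate analysis. In *Proc. CiE*, 2021.

[8] S. Fujishige. Theory of principal partitions revisited. In *Research Trends in Combinatorial Optimization*. Springer, 2009.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] M. Herkenrath, T. Fluschnik, F. Grothe, and L. Kellerhals. Placing green bridges optimally, with habitats inducing cycles. arXiv:2201.12273, 2022.

[11] D. S. Hochbaum. Approximation algorithms for the set covering and vertex cover problems. *SIAM J. Comput.* 11(3), 1982.

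[12] J. Hosoda, J. Hromkovič, T. Izumi, H. Ono, M. Steinová, and K. Wada. On the approximability and hardness of minimum topic connected overlay and its special instances. *Theor. Comput. Sci.* 429, 2012.

[13] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. Syst. Sci.* 74(3), 2008.

[14] R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.* 9(3), 1980.

[15] A. Magen and M. Moharrami. Robust algorithms for Max Independent Set on minor-free graphs based on the Sherali–Adams hierarchy. In *Proc. APPROX*, 2009.

[16] C. St. J. A. Nash-Williams. Decomposition of finite graphs into forests. *J. London Math. Soc.* 39, 1964.

[17] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

[18] C. Wallisch, T. Fluschnik, and L. Kellerhals. Placing green bridges optimally, with close-range habitats in sparse graphs. arXiv:2510.21540, 2025.
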